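# Finite Limit Sets and Consistent Estimation in Recurrent Neural Networks: A Gain-Scaling Theory

Claude

*Autonomous unpublished manuscript*

## Abstract

The output of a recurrent network is often read as a sequential estimate of some feature of the input law. We determine which features can be estimated in this way. For every Elman, GRU or LSTM network on a finite alphabet, with arbitrary real weights and exact arithmetic, one finite set contains every limit of the output, whatever the input sequence and the initial state. The network need not be contractive, and its hidden state may move chaotically for ever. On a given input, an Elman network with $p$ neurons can hold only $2^{O(p^4)}$ output values for $p+1$ consecutive steps, and the number $p+1$ is optimal.

A matching construction gives a complete characterisation: a functional of an i.i.d. law is the limit of such a network if and only if it has a consistent estimator and takes finitely many values. In particular, none of these networks estimates the bias of a coin consistently. We also prove that none of them, with a standard readout, tracks the Bayes filter of a generic hidden Markov model, even when the model is known.

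The main tool is a gain-scaling lemma, derived from Ax's work on the exponential function, which transfers forgetting from contractive networks to arbitrary ones.

## 1 Introduction

A recurrent neural network (RNN) reads $x_1,x_2,\dots$, updates a state $h_t=f(h_{t-1},x_t)$ and reports $y_t=\psi(h_t)$. Chang (2026) asks whether such a network has a limit and what the limit means. His model case is the running mean, a reverse martingale, and his general convergence theorem assumes contraction and a summable backward drift. Experiments in meta-learning find that trained RNNs closely imitate Bayes predictors (Mikulik et al., 2020). Both lines of work raise one question: *which statistical quantities can be the limit of a recurrent network with fixed weights?*

The usual tools do not settle it. Contraction erases the remote past (Miller and Hardt, 2019), but restricts the weights. Finite precision or saturation reduces Elman and GRU networks to finite automata (Weiss et al., 2018; Merrill, 2019), whose statistical limits are classical (Hellman and Cover, 1970; Leighton and Rivest, 1986). With exact arithmetic that reduction fails, since tanh networks are Turing universal (Kilian and Siegelmann, 1996). Perturbation arguments show that graded memory is fragile (Ságodi et al., 2024), but say nothing about specially tuned weights. Nor is it enough to study equilibria, because an output can stay constant while the state moves (Druckmann and Chklovskii, 2012).

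Our approach uses the transcendence of the activation function. Suppose that a network could hold a continuum of output values. We show that the linearised equations expressing this fact remain solvable when the slope of every sigmoid is multiplied by almost any number $\lambda$. For small $\lambda$ they are the equations of a contractive system, and have no solution.

The paper makes four contributions. We first prove that the possible limits form a finite set (Theorem 3.1). For Elman networks we find the exact horizon at which finiteness sets in, together with a bound that does not involve the weights (Theorem 3.3). We then show that finiteness is the only obstruction to consistent estimation (Theorem 3.4). Finally, we treat a moving target and rule out exact Bayes filtering (Theorem 3.5).

Section 2 defines the networks, Section 3 states the results, and Section 4 applies them to two prediction problems. Section 5 discusses related work and open problems. Proofs are in Appendix A.

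## 2 Sigmoidal Networks and Scaled Jacobians

### 2.1 Circuits

Let $\sigma(z)=e^z/(1+e^z)$, so that $\tanh z=2\sigma(2z)-1$.

**Definition 2.1 (Network).** A *circuit* is a finite list of nodes. Each node is a state coordinate, an input coordinate or a real constant, or is obtained from earlier nodes by a sum, a product, $\sigma$, a reciprocal or a square root. Reciprocals are taken only of nowhere vanishing nodes, and square roots only of positive nodes.

A *network* consists of a compact box $K\subset\mathbb R^p$, an input set $\mathcal X\subset\mathbb R^d$, and circuits $f:K\times\mathcal X\to K$ and $\psi:K\to\mathbb R$. It is *division-free* if it uses neither reciprocals nor square roots.

**Definition 2.2 (Scaled Jacobian).** For $\lambda\in\mathbb R$, compute the gradient $\nabla^\lambda$ of each node with respect to $h$ by the ordinary rules, except that
$$\nabla^\lambda\sigma(z)=\lambda\,\sigma'(z)\,\nabla^\lambda z .$$
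Let $J^\lambda(h,x)$ be the resulting $p\times p$ matrix for $f$.

This matrix is a polynomial in $\lambda$ with analytic coefficients. The true Jacobian is $J^1$, while $J^0$ is the Jacobian with the value of every sigmoid frozen.

**Assumption 2.1 (Leak).** In some operator norm, $\|J^0(h,x)\|<1$ for all $(h,x)\in K\times\mathcal X$.

A network satisfying this assumption is called *leaky*.

### 2.2 RNN architectures

The standard architectures are leaky for *all* weights, and their updates are division-free.

* The Elman network $h_t=\tanh(W_hh_{t-1}+W_xx_t+b)$ has $K=[-1,1]^p$ and $J^0=0$.
* The GRU $h_t=(1-z_t)\odot h_{t-1}+z_t\odot\tilde h_t$ has $K=[-1,1]^p$ and $J^0=\operatorname{diag}(1-z_t)$.
* The LSTM $c_t=f_t\odot c_{t-1}+i_t\odot\tilde c_t$, $h_t=o_t\odot\tanh c_t$ has state $(c_t,h_t)$ and $J^0=\operatorname{diag}(f_t,0)$. For bounded inputs its forget gates are at most some $\rho<1$. Hence the box $\|h\|_\infty\le1$, $\|c\|_\infty\le R$ is invariant for every $R\ge1/(1-\rho)$.

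Stacking layers preserves both properties. Layer normalisation of the pre-activations preserves the leak.

We study the output because the whole state rarely converges. If an Elman state converges along a sequence in which $a$ and $a'$ both recur, then $W_xa=W_xa'$, so the network cannot distinguish the two inputs.

**Definition 2.3 (Levels).** For an input word $w\in\mathcal X^n$, put
$$Z(w)=\{h_0\in K:\ y_0=y_1=\dots=y_n\},\qquad \mathcal L(w)=\psi(Z(w)).$$
The elements of $\mathcal L(w)$ are the *levels* that the network can hold while reading $w$. The same notation is used for infinite words.

### 2.3 The linear case and counterexamples

The running mean can be computed with fixed weights. On $K=[0,1]^2$, with inputs in $[0,1]$ and $g_0=1$, let
$$m_t=m_{t-1}+g_{t-1}(x_t-m_{t-1}),\qquad g_t=\frac{g_{t-1}}{1+g_{t-1}} .$$
Then $m_t=\bar x_t$. Fixed weights, a compact state space and analytic dynamics are therefore compatible with the strong law. This network is not leaky, since $J^0$ has the eigenvalue $1$ at $g=0$.

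The choice of elementary functions also matters. If logarithms were allowed, the update $h\mapsto\operatorname{logit}\sigma(h)$ would have $J^0=0$ and would hold every level.

## 3 Limit Theory and Statistical Inference

### 3.1 Finiteness of the limit set

**Theorem 3.1 (Finite limit set).** Consider a leaky network and a finite alphabet $A\subset\mathcal X$. There is an integer $n$ with the following properties.

1. *Finitely many levels.* The set $\mathcal L=\bigcup_{w\in A^n}\mathcal L(w)$ is finite.
2. *Persistent error.* For every $\theta\notin\mathcal L$ there is $c>0$ such that, for all initial states, all inputs from $A$ and all $t$,
$$\sum_{j=0}^n(y_{t+j}-\theta)^2\ge c .$$
Hence every pathwise limit of $y_t$ lies in $\mathcal L$. For any random input with values in $A$, a limit in probability lies in $\mathcal L$ almost surely.
3. *Stability forces quantisation.* There are $C,\kappa>0$ such that, along every trajectory with inputs from $A$,
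$$\min\{1,\operatorname{dist}(y_t,\mathcal L)\}\le C\max_{1\le j\le n}|y_{t+j}-y_t|^\kappa .$$

*Proof.* See §A.3. Infinitely many levels would give an analytic arc of initial states on which the output is conserved. The gain-scaling lemma of §A.2 then gives a tangent vector whose effect on the output is conserved under $J^\lambda$. This is impossible when $J^\lambda$ is a contraction. ∎

*Remark.* The proof of parts 1 and 2 is unchanged if each letter also selects the readout from a finite list. Enlarging the alphabet to record the active piece therefore covers piecewise readouts, such as feedforward ReLU networks.

The theorem also constrains continuous inputs.

**Corollary 3.2 (No strong law).** For a leaky network and $a\in\mathcal X$, let $\mathcal L_a$ be the finite set obtained with $A=\{a\}$. Suppose that the input is stationary and ergodic, and that $\mathbb P(\max_{j\le n}\|x_j-a\|<\varepsilon)>0$ for all $n$ and all $\varepsilon>0$. Then for each $\theta\notin\mathcal L_a$ there is $c>0$ with
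$$\liminf_{T\to\infty}\frac1T\sum_{t=1}^T(y_t-\theta)^2\ge c\quad\text{a.s.}$$

For example, an Elman or GRU network fed i.i.d. $N(\mu,1)$ variables is consistent for at most finitely many values of $\mu$.

**Theorem 3.3 (Sharp horizon for Elman networks).** Consider an Elman network with $p$ neurons, arbitrary weights and an affine readout. For every $w\in\mathcal X^p$,
$$|\mathcal L(w)|\le 2^{Cp^4},$$
where $C$ is an absolute constant. For words of length $p-1$, the set $\mathcal L(w)$ can contain an interval.

*Proof.* See §A.4. ∎

The conditions $y_0=\dots=y_p$ are $p$ equations in $p$ unknowns, so finiteness is expected for generic weights. The theorem says that no tuning of the weights or the inputs produces a continuum of levels.

### 3.2 Characterisation of the estimable functionals

Let $A$ be a finite alphabet, encoded by the standard basis vectors, and let $\mathcal P$ be any nonempty set of laws on $A$. Call $\theta:\mathcal P\to\mathbb R$ *estimable* if some statistics $T_k(x_1,\dots,x_k)$ converge in probability to $\theta(P)$ under i.i.d. sampling from each $P\in\mathcal P$. No restriction is placed on their memory or computability.

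**Theorem 3.4 (Limits of recurrent networks).** The following are equivalent. In (a) and (c), the network and its initial state do not depend on $P$.

* (a) Some leaky network satisfies $y_t\to\theta(P)$ in probability for every $P\in\mathcal P$.
* (b) The functional $\theta$ is estimable and takes finitely many values.
* (c) Some Elman network with an affine readout satisfies $y_t\to\theta(P)$ almost surely and $\sum_t\mathbb E_P|y_{t+1}-y_t|<\infty$ for every $P\in\mathcal P$.

*Proof.* See §A.5. The construction combines a time-varying finite automaton, a chaotic subnetwork that supplies its instructions, and a latch whose output converges although its input does not. ∎

*Remark (Backward drift).* With $\mathcal F_t=\sigma(h_s:s\ge t)$, Jensen's inequality gives
$$\mathbb E\big|\mathbb E[y_t\mid\mathcal F_{t+1}]-y_{t+1}\big|\le\mathbb E|y_t-y_{t+1}| .$$
The output in (c) is therefore a quasi-reverse-martingale in the sense of Chang (2026). Every attainable functional can thus be attained with summable backward drift of the output.

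### 3.3 Extension: dependent inputs and Bayes filters

Under dependence, the natural target is a conditional expectation that changes with time. Consider a hidden Markov model with hidden chain $(s_t)$ on $m\ge2$ states and a finite output alphabet $A$. Put
$$M_a(i,j)=\mathbb P(s_t=j,\ x_t=a\mid s_{t-1}=i).$$
The filter is the row vector
$$\pi_t=\frac{\pi_{t-1}M_{x_t}}{\pi_{t-1}M_{x_t}\mathbf 1}.$$

We consider targets $\eta(\pi)=\pi\alpha/\pi\beta$, where the column vector $\beta$ has positive entries and $\alpha$ is not a multiple of $\beta$. These include all nonconstant posterior means and predictive probabilities.

**Assumption 3.1 (Irreducibility).** The matrices $M_a$ are invertible. The only algebraic subsets of the projective space $\mathbb{CP}^{m-1}$ that are invariant under all of them are the empty set and the whole space.

**Theorem 3.5 (No exact filtering).** Under Assumption 3.1, for every target $\eta$ and every division-free network, leaky or not, there is $c>0$ such that from every initial state
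$$\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\big(y_t-\eta(\pi_t)\big)^2\ge c\quad\text{a.s.}$$

*Proof.* See §A.6. The iterates of the filter have infinitely many polar hyperplanes, and we show that a network can reproduce only finitely many. ∎

*Remark (On the assumptions).* Division must be excluded, since the filter is itself a circuit with one reciprocal. Softmax predictions $\hat p$ are nevertheless covered, because $\hat p(a)/(\hat p(a)+\hat p(b))$ is the sigmoid of a difference of logits.

When $|A|\ge2$, Assumption 3.1 holds for Lebesgue-almost every model. Suppose that, for each of two matrices $M_a$ and $M_b$, the ratios of the other eigenvalues to the first are multiplicatively independent. An invariant algebraic set is then a union of coordinate subspaces in each of the two eigenbases. If it is nonempty, it contains an eigenvector of $M_a$. It is the whole space if that eigenvector has no zero coordinate in the eigenbasis of $M_b$. These conditions hold for almost every tuple of positive matrices. They are unaffected by the scaling and diagonal conjugation that make $\sum_aM_a$ stochastic.

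## 4 Applications

**Coin tossing.** Let $x_t$ be i.i.d. Bernoulli$(\mu)$, and let a leaky network predict the next symbol with probability $y_t$. By Theorem 3.1 and Pinsker's inequality, its expected excess logarithmic loss grows at least linearly in $T$ for all but finitely many $\mu$. Laplace's rule has excess loss $O(\log T)$, and one attention head with equal scores computes $\bar x_t$ exactly. This gap persists at infinite precision and at every fixed width.

Part 3 of the theorem also bears on stopping rules. When the output has been nearly constant for $n$ steps, it is near one of finitely many numbers determined by the weights alone.

**A noisy binary chain.** Let a binary chain flip with probability $q$ and be observed with error probability $\varepsilon$, where $q,\varepsilon\in(0,\tfrac12)$. If $Q$ is its transition matrix, then
$$M_0=Q\operatorname{diag}(1-\varepsilon,\varepsilon),\qquad M_1=Q\operatorname{diag}(\varepsilon,1-\varepsilon).$$
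The matrix $M_1^{-1}M_0$ is diagonal with distinct positive entries, so a finite invariant subset of $\mathbb{CP}^1$ consists of coordinate points. But $M_0$ maps both coordinate points to positive vectors. Assumption 3.1 therefore holds.

Consequently, every Elman, GRU or LSTM network with a logistic output has linear excess logarithmic loss on this source, even if its weights are chosen with knowledge of $q$ and $\varepsilon$.

## 5 Discussion

The closest limitation results that we know assume contraction, finite precision or saturation. For unsaturated networks, Merrill et al. (2020) obtain separations from the growth rate of the state. Our targets are bounded, and our theorems impose none of those assumptions. They are compatible with Turing universality, which concerns discrete encodings of an answer and does not require a numerical output to converge to it.

At an equilibrium the network equations close after one step, and Ax's inequality applies directly. Along a moving trajectory each step can create new independent exponentials. Gain scaling is the device that handles this case.

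The independence of differential forms used in §A.2 is due to Ax (1971); see also Kirby (2010, Fact 6.4). Its deformation in $\lambda$ and the application to recurrent dynamics are, to our knowledge, new. Khovanskii's bounds were applied to sigmoidal networks by Karpinski and Macintyre (1997). In §A.5, the run test adapts an idea of Cover (1969), the use of a real number as advice follows Siegelmann and Sontag (1994), and the simulation of automata by threshold units is classical (Minsky, 1967).

The results concern exact asymptotics. They do not prevent a large network from having a small error, and the constants $c$ are not explicit. The construction in Theorem 3.4 needs an initial state specified to infinite precision.

Several problems remain open.

1. *Gated networks.* Is the number of limits of a GRU or LSTM bounded in terms of its size and the alphabet alone?
2. *Counting levels.* Independent bistable neurons give $2^p$ levels. What is the true order between this and $2^{O(p^4)}$?
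3. *Continuous time.* Does Theorem 3.1 hold for the readouts of continuous-time tanh networks?

## Appendix A Proofs

### A.1 Results used

For fields $C\subset k$ of characteristic zero, $\Omega_{k/C}$ denotes the space of Kähler differentials. Its $k$-linear dual is the space of derivations of $k$ that vanish on $C$. Functions are called *independent* if no nontrivial rational linear combination of them is constant.

**(F1)** The ring of germs of real-analytic functions along a compact convex polytope is Noetherian (Frisch, 1967). Decreasing chains of common zero sets in the polytope therefore stabilise.

**(F2)** Each such zero set is a finite union of connected real-analytic manifolds. If $g_1,g_2$ are continuous subanalytic functions on the polytope, and $g_2$ vanishes wherever $g_1$ does, then $|g_2|\le C|g_1|^\kappa$ for some $C,\kappa>0$ (Bierstone and Milman, 1988, §§2 and 6).

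**(F3)** If $z_1,\dots,z_n$, with $n\ge1$, are independent analytic functions on a connected real-analytic manifold, then $\mathbb R(z_1,\dots,z_n,e^{z_1},\dots,e^{z_n})$ has transcendence degree at least $n+1$ over $\mathbb R$ (Ax, 1971, Theorem 3).

**(F4)** Suppose that $\sum_ic_i\,du_i/u_i=dv$ in $\Omega_{k/C}$, with $c_i\in C$ not all zero. Then some monomial $\prod_iu_i^{n_i}$, with integer exponents not all zero, is algebraic over $C$. This follows from Rosenlicht (1976, Proposition 4) on expanding the $c_i$ in a basis of the additive group they generate.

**(F5)** The common zero set in $\mathbb R^N$ of polynomials of degree at most two in the coordinates and in $R$ exponentials of linear forms has at most $2^{R^2}(CN)^{N+R}$ connected components, with $C$ absolute (Khovanskii, 1991; Gabrielov and Vorobjov, 2004, §3).

**(F6)** Let $B$ be a domain that is finitely generated over a subring $B_0$. There is a nonzero $b\in B_0$ such that every homomorphism from $B_0$ to an algebraically closed field that does not annihilate $b$ extends to $B$. Homomorphisms to an algebraically closed field also extend across integral ring extensions (Atiyah and Macdonald, 1969, Proposition 5.23 and Chapter 5).

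### A.2 The gain-scaling lemma

Let $I$ be an open interval, and let $k$ be the fraction field of the real-analytic functions on $I$.

**Lemma A.1.** Let $y,z_1,\dots,z_N$ be analytic on $I$, with $y$ nonconstant. For all but finitely many $\lambda\in\mathbb R$, there is an $\mathbb R$-linear derivation $D:k\to k$ such that
$$Dy=1,\qquad D\sigma(z_i)=\lambda\,\sigma'(z_i)\,Dz_i\quad(1\le i\le N).$$

*Proof.* Renumber so that $z_1,\dots,z_r$ is a maximal independent subfamily. Put $u_i=e^{z_i}$ and
$$\omega_i(\lambda)=\frac{du_i}{u_i}-\lambda\,dz_i\in\Omega_{k/\mathbb R}\qquad(1\le i\le r).$$

We first recall Ax's argument that the $\omega_i(1)$ are linearly independent over $k$. Ordinary differentiation induces the Lie derivative $L(a\,db)=a'\,db+a\,d(b')$, and
$$L\omega_i(1)=d(u_i'/u_i-z_i')=0 .$$
Suppose there is a relation $\sum_ic_i\omega_i(1)=0$. Take a shortest one, with one coefficient equal to $1$. Applying $L$ gives the shorter relation $\sum_ic_i'\omega_i(1)=0$, so every $c_i$ is a real constant. By (F4), a nontrivial monomial in the $u_i$ is algebraic over $\mathbb R$, and hence constant. This contradicts the independence of $z_1,\dots,z_r$.

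Ordinary differentiation annihilates each $\omega_i(1)$ but does not annihilate $dy$. Thus the forms
$$\omega_1(\lambda),\dots,\omega_r(\lambda),\ dy$$
are linearly independent at $\lambda=1$. They lie in a fixed finite-dimensional space, and their maximal minors are polynomials in $\lambda$. They are therefore linearly independent for all but finitely many $\lambda$.

For such a $\lambda$, choose a linear functional equal to $0$ on each $\omega_i(\lambda)$ and to $1$ on $dy$. The corresponding derivation satisfies $Dy=1$ and $De^{z_i}=\lambda e^{z_i}Dz_i$ for $i\le r$.

Every other $z_j$ satisfies $n_0z_j=\sum_{i\le r}n_iz_i+c$, with integers $n_i$, $n_0\ne0$ and $c\in\mathbb R$. Applying $D$ to this identity and to its exponential gives $De^{z_j}=\lambda e^{z_j}Dz_j$. The formula for $\sigma(z_j)=e^{z_j}/(1+e^{z_j})$ now follows from the quotient rule. ∎

### A.3 Proofs of Theorem 3.1 and Corollary 3.2

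**Step 1: An arc of levels.** Fix $x\in A^{\mathbb N}$. By (F1), $Z(x)=Z(x_1\cdots x_n)$ for some $n$ depending on $x$.

Suppose that $\mathcal L(x)$ is infinite. By (F2), $\psi$ is nonconstant on a connected analytic manifold contained in $Z(x)$. There is therefore an analytic arc $h_0:I\to Z(x)$ on which $y=\psi(h_0)$ is nonconstant. Run the network from this arc. Every node at every time becomes an analytic function on $I$, and $y_t=y$ for all $t$.

**Step 2: Choice of the gain.** For each $T$, apply Lemma A.1 to $y$ and to the arguments of all sigmoids used in computing $y_0,\dots,y_T$. The exceptional values of $\lambda$, taken over all $T$, form a countable set.

By Assumption 2.1 and compactness, we can choose $\lambda$ outside this set and so small that $\|J^\lambda\|\le\rho<1$ on $K\times A$. Define the analytic row vectors
$$\xi_t^\lambda=\nabla^\lambda\psi(h_t)\,J^\lambda(h_{t-1},x_t)\cdots J^\lambda(h_0,x_1).$$
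They satisfy $\|\xi_t^\lambda(\tau)\|\le C\rho^t$ for all $\tau\in I$.

**Step 3: Contradiction.** Let $D$ be the derivation supplied for the horizon $T$. It annihilates the inputs and the weights. It obeys the ordinary rules for sums, products, reciprocals and square roots, and it obeys the scaled rule for the sigmoids. Induction over the nodes gives $Dh_t=J^\lambda(h_{t-1},x_t)Dh_{t-1}$, and so
$$1=Dy=Dy_t=\xi_t^\lambda\,Dh_0\qquad(0\le t\le T).\tag{1}$$

The affine subspaces $\{v\in k^p:\xi_t^\lambda v=1\text{ for }t\le T\}$ are thus nonempty. They decrease with $T$, so they stabilise. A single $v\in k^p$ therefore satisfies $\xi_t^\lambda v=1$ for all $t$. At a point $\tau$ where $v$ has no pole, this gives $1\le C\rho^t\|v(\tau)\|$ for all $t$, which is false. Hence $\mathcal L(x)$ is finite.

**Step 4: Uniformity.** Every $x\in A^{\mathbb N}$ now has a prefix with finitely many levels. Extending a word can only remove levels. Compactness of $A^{\mathbb N}$ gives a common length $n$, proving part 1.

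For $\theta\notin\mathcal L$, the function $\sum_{j=0}^n(y_j-\theta)^2$ is continuous and positive on the compact set $K\times A^n$. This proves the inequality in part 2. If $y_t\to Y$ in probability, then along a subsequence all of $y_t,\dots,y_{t+n}$ converge to $Y$ almost surely. Thus $Y\in\mathcal L$ almost surely.

For part 3, apply (F2), for each of the finitely many words, to
$$g_1=\max_{1\le j\le n}|y_j-y_0|,\qquad g_2=\min\{1,\operatorname{dist}(y_0,\mathcal L)\}.\qquad∎$$

**Proof of Corollary 3.2.** By continuity and compactness there are $\varepsilon,c_0>0$ such that $\sum_{j=0}^n(y_{t+j}-\theta)^2\ge c_0$ whenever $x_{t+1},\dots,x_{t+n}$ are within $\varepsilon$ of $a$. By the ergodic theorem, such times have a positive deterministic frequency. Each output belongs to at most $n+1$ of these windows, and the claim follows. ∎

### A.4 Proof of Theorem 3.3

Let $\widetilde Z$ be the set of all $h_0\in\mathbb R^p$ for which $y_0=\dots=y_p$. Suppose that $\psi$ is nonconstant on an analytic arc in $\widetilde Z$.

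For an Elman network with an affine readout, $J^\lambda=\lambda J^1$ and $\xi_t^\lambda=\lambda^t\xi_t^1$. The $p+1$ vectors $\xi_0^1,\dots,\xi_p^1$ of $k^p$ satisfy a nontrivial relation $\sum_ta_t\xi_t^1=0$, with coefficients $a_t\in k$ that do not depend on $\lambda$.

By Lemma A.1, equation (1) holds with $T=p$ for all but finitely many nonzero $\lambda$. Multiplying the relation by $Dh_0$ gives
$$\sum_{t=0}^pa_t\lambda^{-t}=0$$
for infinitely many $\lambda$. Hence all the $a_t$ vanish, a contradiction.

By (F2), $\psi$ takes finitely many values on the part of $\widetilde Z$ in any box. It takes countably many values on $\widetilde Z$, and so is constant on each connected component.

Introduce $h_1,\dots,h_p$ and their pre-activations $z_1,\dots,z_p$ as additional variables. Then $\widetilde Z$ is homeomorphic to the set defined by affine equations together with
$$h_t^i\,(e^{2z_t^i}+1)=e^{2z_t^i}-1\qquad(1\le i,t\le p).$$
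By (F5), with $N=2p^2+p$ and $R=p^2$, this set has at most $2^{Cp^4}$ components.

For sharpness, take $h_t^i=\tanh h_{t-1}^{i+1}$ for $i<p$, with $h_t^p=0$ and $y_t=h_t^1$. For $t\le p-1$, the output $y_t$ is the $t$-fold iterate of $\tanh$ at $h_0^{t+1}$. These $p$ outputs can all be made equal to any sufficiently small number. ∎

### A.5 Proof of Theorem 3.4

Clearly (c) implies (a), and (a) implies (b) by Theorem 3.1. Assume (b), and let $\Theta=\{\theta_1,\dots,\theta_s\}$ be the range of $\theta$.

**Step 1: A time-varying automaton.** Truncate the consistent statistics $T_k$ so that they are uniformly bounded. The polynomials $\phi_k(P)=\mathbb E_PT_k$ then converge to $\theta$ pointwise on $\mathcal P$.

Choose $N=N_k\ge2$ so that $\phi_k$ varies by at most $1/k$ between points of $[0,1]^A$ at sup-distance at most $3/N$. Label each point $g$ of the grid $\{0,1/N,\dots,1\}^A$ by an element of $\Theta$ nearest to $\phi_k(g)$. For each $P\in\mathcal P$ and all large $k$, every grid point within $3/N$ of $P$ has label $\theta(P)$.

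To test whether $P(a)>r$, for $0<r<1$, read $\lceil r^{-L}\rceil$ blocks of $L$ symbols. Answer yes if some block consists entirely of $a$. For $r\le0$ always answer yes, and for $r\ge1$ always answer no. If $|P(a)-r|\ge1/N$, the error probability is at most
$$\max\big\{2(1-1/N)^L,\ \exp\big(-(1+1/N)^L\big)\big\}.$$

Stage $k$ visits the grid points in turn. It accepts $g$ if, for every $a$, the test answers yes at $r=g_a-2/N$ and no at $r=g_a+2/N$. The label of an accepted point is written to a scratch register. At the end of the stage, that register is copied to an output register.

Take $L=L_k$ so large that, under every $P$, the following event has probability at least $1-2^{-k}$: all grid points within $1/N$ of $P$ are accepted, and none farther than $3/N$ is accepted. Under $P\in\mathcal P$, the output register eventually equals $\theta(P)$ almost surely. It changes at most once per stage, so its expected number of changes is finite.

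The schedule is deterministic. Besides the two registers it needs three bits, for the current block, test and grid point. The procedure thus has the form $q_t=\delta_t(q_{t-1},x_t)$, with a fixed finite state set $\mathcal Q$ and a deterministic sequence of maps $\delta_t:\mathcal Q\times A\to\mathcal Q$.

**Step 2: Generating the schedule.** Let
$$\Phi(v)=3\{\tanh(10v-15)-\tanh(10v)+\tanh(10v+15)\}.$$
This function is odd, with $\Phi(1)<-2$ and $\Phi(2)>2$. The image of each of $[1,2]$ and $[-2,-1]$ therefore contains both intervals. By nested compact sets, for every sequence of signs $(e_t)$ there is an orbit $v_t=\Phi(v_{t-1})$ with $e_tv_t\in[1,2]$ for all $t$.

Three Elman neurons realise this orbit, with $v_t=3(h_t^1-h_t^2+h_t^3)$ and initial state $(v_0/3,0,0)$. Use one copy $v^\delta$ for each of the finitely many maps $\delta$. Arrange that $v^\delta_{t-1}>0$ exactly when $\delta_{t+1}=\delta$.

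**Step 3: Running the automaton.** Use neurons $b_t^\delta$, $n_t^{q,a,\delta}$ and $u_t^j$, with ideal values $\pm1$. They indicate, respectively, that $\delta_{t+1}=\delta$, that $(q_{t-1},x_t,\delta_t)=(q,a,\delta)$, and that the output register of $q_{t-1}$ holds $\theta_j$. At the ideal values,
$$I_t^q=\sum_{(q',a,\delta):\,\delta(q',a)=q}\frac{1+n_t^{q',a,\delta}}2$$
is the indicator of $q_t=q$. Give the three kinds of neuron the pre-activations
$$Bv_{t-1}^\delta,\qquad B\Big(I_{t-1}^q+\mathbf 1\{x_t=a\}+\frac{1+b_{t-1}^\delta}2-\frac52\Big),\qquad B\Big(\sum_{q\text{ with output }\theta_j}I_{t-1}^q-\frac12\Big).$$

At the ideal values, each factor multiplying $B$ has the correct sign and modulus at least $1/2$. Let $R$ be the number of these neurons, and choose $B$ with $\tanh(B/4)\ge1-1/(4R)$. Start from values $\pm1$ that encode $q_0$ and $\delta_1$. By induction, every neuron stays within $1/(4R)$ of its ideal value. In particular, $u_t^j$ has the correct sign and $1/2\le|u_t^j|\le1$.

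**Step 4: An exactly convergent latch.** Put
$$
\begin{aligned}
G(v,u)&=\tanh(u+v)+\tanh(u-v)-\tanh(u+1)-\tanh(u-1)\\
&=\frac{2\sinh 2u\,(\cosh2-\cosh2v)}{(\cosh2u+\cosh2v)(\cosh2u+\cosh2)} .
\end{aligned}
$$
For $|v|\le1$ and $1/2\le|u|\le1$, we have $|\partial_vG|\le1$ and $\operatorname{sgn}(u)\,G\ge c_1(1-v^2)$, where $c_1>0$.

The function $\tanh(\varepsilon v)/\tanh\varepsilon$ fixes $\pm1$ and tends to $v$ in $C^1[-1,1]$ as $\varepsilon\to0$. For small $\varepsilon$, the map
$$H(v,u)=\frac{\tanh(\varepsilon v)}{\tanh\varepsilon}+\frac14G(v,u)$$
is therefore strictly increasing in $v$, fixes $\pm1$, and satisfies
$$\operatorname{sgn}(u)\,\big(H(v,u)-v\big)\ge c_2(1-v^2),\qquad c_2>0.$$

Set $\ell_0^j=0$ and $\ell_t^j=H(\ell_{t-1}^j,u_{t-1}^j)$. This quantity is a linear combination of five Elman neurons. It stays in $(-1,1)$, is monotone while the sign of $u^j$ is constant, and converges to the eventual sign of $u^j$. If that sign changes $S$ times, its total variation is at most $2(S+1)$.

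The affine readout $y_t=\sum_j\theta_j(1+\ell_t^j)/2$ satisfies (c). ∎

### A.6 Proof of Theorem 3.5

Let $X$ be the product of $K$ and the probability simplex, with simplex coordinates $r=(\pi^1,\dots,\pi^{m-1})$. For a word $w=a_1\cdots a_n$, put $M_w=M_{a_1}\cdots M_{a_n}$. Let $F_w:X\to X$ be the joint update of the network and the filter, and let $y_w(h)$ be the output after reading $w$.

An invertible nonnegative matrix has no zero row, so $F_w$ is analytic near $X$. Define
$$V=\{(h,\pi)\in X:\ (\pi M_w\beta)\,y_w(h)=\pi M_w\alpha\ \text{ for all words }w\}.\tag{2}$$
Every $F_w$ maps $V$ into itself. Steps 1–5 show that $V$ is empty. Suppose that it is not.

We use repeatedly that, for a projective algebraic set $Y$ and an invertible matrix $M$, the inclusion $YM\subset Y$ implies equality. This follows from the descending chain condition.

**Step 1: An irreducible invariant set.** By (F1), the analytic zero sets are the closed sets of a Noetherian topology on $X$, in which every $F_w$ is continuous. Closures in this step refer to that topology.

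Choose a minimal set $U=\overline{F_{w_0}(V)}$ among all sets of this form. Let $\mathcal T$ be the semigroup of words ending in $w_0$. For $w\in\mathcal T$,
$$\overline{F_w(U)}=\overline{F_{w_0w}(V)}\subset U,$$
and equality holds by minimality. Taking closures of images under $F_w$ therefore permutes the finitely many irreducible components of $U$. Fix a component $U_1$, and let $\mathcal S\subset\mathcal T$ be its stabiliser.

The matrices $M_w$ with $w\in\mathcal S$ still satisfy Assumption 3.1. To see this, let $Y$ be invariant under them. If $w,w'\in\mathcal T$ induce the same permutation, a suitable power $w''$ of $w$ has $ww'',w'w''\in\mathcal S$. It follows that $YM_w=YM_{w'}$. Thus $\bigcup_{w\in\mathcal T}YM_w$ is a finite union. It is invariant under $\mathcal T$, and hence under every $M_a=M_{aw_0}M_{w_0}^{-1}$. It is therefore empty or the whole space, and the same is true of $Y$.

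In particular, the projection of $U_1$ to the simplex is Zariski dense.

Let $\mathcal O$ be the ring of restrictions to $U_1$ of functions analytic near $X$. It is a domain, and $r$ is algebraically independent in it. Put $k_0=\mathbb R(r)$. For $w\in\mathcal S$, composition with $F_w$ is an injective endomorphism of $\mathcal O$, and it acts on $k_0$ through $M_w$.

By (F2) and irreducibility, some connected analytic manifold is dense in $U_1$. Restriction to this manifold is injective on $\mathcal O$, so (F3) applies to elements of $\mathcal O$.

**Step 2: Bounded defect.** Let $\mathcal Z\subset\mathcal O$ be the rational span of the real constants and of the arguments of all sigmoids evaluated while reading any word, including those of the readout. This space is preserved by composition with $F_w$ for $w\in\mathcal S$.

For independent $z_1,\dots,z_n\in\mathcal Z$, define the *defect* as
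$$n-\operatorname{trdeg}\big(e^{z_1},\dots,e^{z_n}\,\big/\,\mathbb R(h,r)\big).$$
We claim that it is at most $p+m-1$.

For large $T$, extend the list to a basis $z_1,\dots,z_{n'}$, modulo constants, of the span of the arguments arising from words of length at most $T$. All these functions are algebraic over $\mathbb R(h,e^{z_1},\dots,e^{z_{n'}})$. By (F3), that field has transcendence degree at least $n'$ over $\mathbb R$. Deleting $n'-n$ generators leaves degree at least $n$. The claim follows because $(h,r)$ has $p+m-1$ coordinates.

**Step 3: No nonconstant exponential is algebraic over $k_0$.** Let $\Lambda$ be the space of $z\in\mathcal Z$ for which $e^z$ is algebraic over $k_0$. By Step 2, $\Lambda/\mathbb R$ is finite-dimensional over $\mathbb Q$.

Write the elements of $k_0$ as quotients of coprime forms in $\pi$ of equal degree. For $z\in\Lambda$, consider the coefficients of the monic minimal polynomials of $e^z$ and $e^{-z}$. Let $Y(z)\subset\mathbb{CP}^{m-1}$ be the union of the zero sets of their denominators.

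An irreducible real form divides none of these denominators exactly when $e^z$ and $e^{-z}$ are integral over its local ring in $k_0$. That property is preserved by products, roots and nonzero real multiples. Hence $Y=\bigcup_{z\in\Lambda}Y(z)$ equals the union over a basis, and is a proper algebraic set.

For $w\in\mathcal S$ we have $Y(z\circ F_w)=Y(z)M_w^{-1}$. Thus $Y$ is invariant, and Step 1 shows that it is empty. The minimal polynomials therefore have constant coefficients, so $\Lambda=\mathbb R$.

**Step 4: Specialisation without poles.** Choose independent $z_1,\dots,z_n$ of maximal defect, and extend them to a basis $(z_i)$ of $\mathcal Z/\mathbb R$. Put $u_i=e^{z_i}$. By maximality, the $u_i$ with $i>n$ are algebraically independent over
$$k_1=\mathbb R(h,r,u_1,\dots,u_n).$$

Let $\partial_1,\dots,\partial_e$ be the partial derivatives with respect to a transcendence basis of $k_1/k_0$. Their field of constants $C$ consists of the elements of $k_1$ algebraic over $k_0$. Consider the matrix
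$$\big(\partial^\nu(\partial_ju_i/u_i)\big),$$
with columns $i\le n$ and rows indexed by $j$ and the multi-index $\nu$.

This matrix has rank $n$. Indeed, its kernel is stable under every $\partial_j$. If the kernel were nonzero, a vector of minimal support with one entry equal to $1$ would lie in $C^n$. We would then have $\sum_ic_i\,du_i/u_i=0$ in $\Omega_{k_1/C}$, which contradicts Step 3 by (F4). Let $\Delta$ be a nonzero maximal minor, with $\Delta=1$ if $n=0$.

By inverting one element of $\mathbb R[h,r,u_1^{\pm1},\dots,u_n^{\pm1}]$, we obtain a finitely generated algebra $B$ that contains $\Delta^{-1}$ and is stable under the $\partial_j$. By (F6), there is a nonzero polynomial $P_0\in\mathbb R[r]$ with the following property. Whenever $r^*\in\mathbb C^{m-1}$ and $P_0(r^*)\ne0$, some $\mathbb R$-algebra homomorphism $\chi:B\to\mathbb C$ sends $r$ to $r^*$.

Form the Taylor homomorphism
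$$\tilde\chi(b)=\sum_\nu\chi(\partial^\nu b)\,\frac{T^\nu}{\nu!}\in\mathbb C[[T_1,\dots,T_e]].$$
It also sends $r$ to $r^*$. It sends no nontrivial monomial in $u_1,\dots,u_n$ to a constant. Otherwise, logarithmic differentiation would put the exponent vector in the kernel of the matrix specialised by $\chi$, although $\chi(\Delta)\ne0$.

Extend $\tilde\chi$ by sending the $u_i$ with $i>n$ to new indeterminates, and embed its range in an algebraically closed field. Each $e^z$ with $z\in\mathcal Z$ has a positive power that is a real multiple of a Laurent monomial in the $u_i$. By (F6), $\tilde\chi$ extends to the ring generated by all these exponentials.

If $z$ is nonconstant, then $\tilde\chi(e^z)\notin\mathbb C$. If $z$ is constant, then $\tilde\chi(e^z)>0$. In both cases $\tilde\chi(1+e^z)\ne0$, so $\tilde\chi$ extends to every $\sigma(z)$. Since the network is division-free, $\tilde\chi$ is now defined on every output $y_w$.

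**Step 5: Counting poles.** Apply $\tilde\chi$ to the identities (2). For every complex $\pi^*$ with $\pi^*\mathbf 1=1$ and $P_0(r^*)\ne0$, and for every word $w$,
$$\pi^*M_w\beta=0\quad\Longrightarrow\quad\pi^*M_w\alpha=0 .$$

The hyperplane $H_w=\{\pi M_w\beta=0\}$ differs from $\{\pi M_w\alpha=0\}$, because $M_w$ is invertible and $\alpha$ is not a multiple of $\beta$. It must therefore equal $\{\pi\mathbf 1=0\}$ or be a component of the projective closure of $\{P_0=0\}$.

The polynomial $P_0$ does not depend on $w$, so there are only finitely many $H_w$. Since $H_wM_a^{-1}=H_{aw}$, their union is a nonempty proper invariant algebraic set. This contradicts Assumption 3.1. Hence $V$ is empty.

**Step 6: The error rate.** By compactness there are $n_0$ and $c_0>0$ such that, from every point of $X$, some word of length at most $n_0$ leads to $|y-\eta(\pi)|\ge c_0$.

Given the past, each letter has probability at least $\epsilon=\min_{a,i}(M_a\mathbf 1)_i>0$. Each successive block of $n_0+1$ times therefore contains such an error with conditional probability at least $\epsilon^{n_0}$. The strong law for bounded martingale differences gives the theorem with $c=c_0^2\,\epsilon^{n_0}/(n_0+1)$. ∎
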